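Claude

*Autonomous unpublished manuscript*

UDC 519.8

# THE NUMBER OF STEPS NEEDED TO FIND SADDLE POINTS ON POLYHEDRA

**Abstract.** We determine the worst-case number of steps of Dem'yanov's method for smooth, strongly convex-concave functions on bounded polyhedra. With constraint tolerance $\varepsilon$, the boundary adds $O(\varepsilon^{-2/3})$ steps, whatever the dimension and the number of constraints. This exponent is attained on three-dimensional polyhedra. In high dimension it cannot be lowered by any method that learns the polyhedron from the $\varepsilon$-active constraints along lines. We then consider the complete algorithm, in which $\varepsilon$ is repeatedly halved, on problems with uniformly bounded data and an inscribed ball of fixed radius. Reaching a duality gap $\delta$ takes order $\delta^{-1/2}$ steps in the worst case with the original exact line search. It takes only order $\delta^{-1/3}$ steps with a suitable constant step cut off at the boundary. No choice of step lengths improves the latter order uniformly in the dimension.

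---

In (¹) V. F. Dem'yanov carried Zoutendijk's $\varepsilon$-active constraints (²) over to saddle problems, chose the step by minimizing a residual, and asserted convergence without estimating its speed. Rates for feasible direction methods on a fixed minimization problem were studied in (³). For exactly active constraints, (⁴) gives bounds involving the number of breakpoints of a projection curve, and (⁵) proves convergence on convex quadratic programs. For $\varepsilon=0$ the residual of (¹) is the tangent residual, used in (⁶) for methods that project onto the whole feasible set.

Below we obtain bounds that do not depend on the combinatorics of the polyhedra, and construct examples showing that they are sharp. We know of no earlier bounds of this kind for the method of (¹). The exponent $2/3$ is known for convex minimization with a ball oracle (⁷), where it is reached by acceleration, up to logarithmic factors. Here it is reached for saddle problems by the unmodified method.

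Let $\Omega_1\subset E_n$ and $\Omega_2\subset E_m$ be bounded polyhedra. Put $z=[x,y]$ and write

$$\Omega=\Omega_1\times\Omega_2=\{z\mid s_i(z)\ge0\ \text{for all } i\},$$

where each *slack* $s_i$ is an affine function of $x$ or of $y$, with gradient $-C_i$ and $\|C_i\|=1$. Let $f(x,y)$ be $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Suppose that $F=[\partial f/\partial x,-\partial f/\partial y]$ is $L$-Lipschitz on $\Omega$, and set $\kappa=L/\mu\ge1$. For $z,z'\in\Omega$ we have

$$f(x,y')-f(x',y)\le(F(z),z-z')-\tfrac{\mu}{2}\|z-z'\|^2,\tag{1}$$

and hence $(F(z)-F(z'),z-z')\ge\mu\|z-z'\|^2$.

Fix $\varepsilon>0$. A constraint is *$\varepsilon$-active* at $z$ if $s_i(z)\le\varepsilon$. Let $K(z)$ be the cone generated by the normals $C_i$ of these constraints. Projection onto $K(z)$ gives the unique decomposition

$$-F(z)=g+\nu,\qquad \nu\in K(z),\quad (g,\nu)=0,\quad (g,C)\le0\ \text{ for all } C\in K(z).\tag{2}$$

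We call $r(z)=\|g(z)\|$ the *residual*. The function minimized in (¹) is $d_\varepsilon=r^2/2$. If $(C_i,v)\le0$ for all $\varepsilon$-active $i$, then $-(F(z),v)\le(g,v)$, so that

$$r^2(z)\ge-2(F(z),v)-\|v\|^2.\tag{3}$$

The method starts from $z_0\in\Omega$. While $r_k=r(z_k)>0$, it sets $z_{k+1}=z_k+\alpha_kg_k$ with $g_k=g(z_k)$. Let $\bar\alpha_k$ be the largest feasible step. We compare two rules.

The *exact rule* of (¹) takes for $\alpha_k$ any minimizer of $r(z_k+\alpha g_k)$ on $[0,\bar\alpha_k]$. A minimizer exists: $K(z')\subset K(z)$ for $z'$ near $z$, so $r$ is lower semicontinuous. The *truncated rule* takes $\alpha_k=\min\{\bar\alpha_k,\mu/L^2\}$.

Under either rule, we call step $k$ *short* if $\bar\alpha_k<\mu/L^2$ and *long* otherwise.

**Lemma.** *Under either rule, a long step gives $r_{k+1}^2\le(1-\kappa^{-2})r_k^2$, and a short step gives*

$$r_k^2-r_{k+1}^2\ge\frac{\varepsilon^2}{3\bar\alpha_k^2}+\frac12\mu\bar\alpha_kr_k^2.\tag{4}$$

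**Proof.** It suffices to treat the truncated step $z'=z+\alpha g$, since the exact step from the same point gives no larger a residual. Primes will mark quantities at $z'$.

By (2), every normal that enters $\nu$ with a positive coefficient is orthogonal to $g$. Its slack is therefore unchanged, and $\nu\in K(z')$. Put $w=g-g'$ and $H=F(z')-F(z)$. Then $w-H=\nu'-\nu$, so $(g',w-H)=-(g',\nu)\ge0$. Consequently

$$r^2-r'^2=\|w\|^2+2(g',w)\ge\|w\|^2-2(w,H)+2(g,H).$$

Here $(g,H)\ge\mu\alpha r^2$ and $\|H\|^2\le L^2\alpha^2r^2\le\mu\alpha r^2$. The right side is thus at least $\mu\alpha r^2$, which settles long steps.

Since $2(w,H)\le\frac23\|w\|^2+\frac32\|H\|^2$, the right side is also at least $\frac13\|w\|^2+\frac12\mu\alpha r^2$. In a short step some constraint has $s_i(z')=0$ and $(C_i,g)>0$. It was not $\varepsilon$-active at $z$, so $\alpha(C_i,g)>\varepsilon$. On the other hand $(C_i,g')\le0$. Hence $\|w\|>\varepsilon/\alpha$. ∎

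Put $S=r_0/(\mu\varepsilon)$. Using only the fact that each feasible segment has length at least $\varepsilon$, one would obtain $O(S)$ short steps. The first term in (4) improves this, because a very short segment forces a large turn of the direction.

**Theorem 1.** *Under either rule, the whole run contains at most $4S^{2/3}$ short steps. For $0<\delta<r_0$, a point with $r\le\delta$ is reached after at most*

$$4S^{2/3}+\lceil2\kappa^2\ln(r_0/\delta)\rceil\tag{5}$$

*steps.*

**Proof.** Split the last term of (4) into two equal parts and apply the inequality of the arithmetic and geometric means. This gives $r_k^2-r_{k+1}^2\ge\frac34(\mu\varepsilon)^{2/3}r_k^{4/3}$. By concavity of the cube root, each short step lowers $r_k^{2/3}$ by at least $\frac14(\mu\varepsilon)^{2/3}$. Each long step multiplies $r_k$ by at most $\exp(-1/(2\kappa^2))$. ∎

**Theorem 2.** *Let $n\ge3$, $m\ge1$, and let $\mu,\varepsilon,r_0>0$ be given. There is a problem with $f=\frac\mu2(\|x\|^2-\|y\|^2)$ and initial residual $r_0$ on which the exact rule needs more than $S^{2/3}/64$ steps to halve the residual. If $L\ge2\mu$, there is also a quadratic problem with constants $\mu,L$ and initial residual $r_0$ on which it needs at least $\frac32\kappa^2\ln(r_0/\delta)$ steps to reach $r\le\delta$.*

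Thus in these dimensions, for $\kappa\ge2$ and $\delta\le r_0/2$, the bound (5) is sharp for the exact rule up to an absolute factor.

**Proof.** We first take $\mu=1$ and $n=3$, and keep $y=0$. The iterates will zigzag down a trough. One family of constraints steers them and is never touched, while a second family stops each step.

For an integer $N\ge1$ and $0\le k\le N$, put

$$h=\frac1{8N},\qquad\theta=\frac{\sqrt h}2,\qquad b=\frac{h\theta}2,\qquad\beta=\theta(\theta-b),$$

$$\sigma_k=(-1)^k,\qquad\gamma_k=2(1-h)^k-1,\qquad e_k=kh\gamma_k-\beta.$$

Then $0<\beta<h/4$, $\frac34\le\gamma_k\le1$, $|e_k|\le\frac18$ and $|e_{k+1}-e_k|\le h$. Starting from $w_0=3$, define

$$c_k=\tfrac12\Big(w_k+\sqrt{w_k^2+4e_k}\Big),\qquad v_k=c_k-w_k,\qquad w_{k+1}=w_k+hv_k.$$

Since $c_kv_k=e_k$, induction gives $|v_k|\le\frac18$ and $|w_k-3|\le kh/8$. Hence $2.8<c_k<3.15$. In this range the partial derivatives of $c$ with respect to $w$ and $e$ lie in $(0,2)$ and $(0,\frac34)$, so $|c_{k+1}-c_k|\le h$.

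Now set

$$x_k=[kh+\gamma_k,\ \sigma_kb,\ w_k],\qquad g_k=[-\gamma_k,\ -\sigma_k\theta,\ v_k],$$

$$p_k=x_k+g_k=[kh,\ -\sigma_k(\theta-b),\ c_k].$$

Then $(p_k,g_k)=0$ and $x_{k+1}=x_k+hg_k$. We use the last formula to define $x_{N+1}$ as well. For $j\ne k$,

$$(p_j,g_k)=(k-j)h\gamma_k+(\sigma_j\sigma_k-1)\beta+(c_j-c_k)v_k.$$

The first term has modulus at least $\frac34|k-j|h$, and the other two together have modulus at most $\frac58|k-j|h$. So $(p_j,g_k)$ has the sign of $k-j$. It follows that on the polygonal line $x_0\dots x_{N+1}$ the function $\varphi_j(x)=(p_j,x-p_j)$ is nonnegative, and vanishes exactly on the segment from $x_j$ to $x_{j+1}$.

Let $\varepsilon\le N^{-3/2}/400$, so that $4\varepsilon<b$. Define $\Omega_1$ inside the cube $[-8,8]^3$ by the *floors* and the *walls*

$$\varphi_j(x)+\varepsilon\|p_j\|\ge0,\qquad b-\sigma_jx^{(2)}+\varphi_j(x)\ge0\qquad(0\le j\le N).$$

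The gradients of these functions have norm less than $4$. The polyhedron contains the polygonal line and the unit ball about $[0,0,6]$. On the line, floor $j$ is $\varepsilon$-active exactly where $\varphi_j=0$. Wall $j$ can be $\varepsilon$-active only where $\sigma_jx^{(2)}>0$, and the faces of the cube are never $\varepsilon$-active.

Consider $x=x_k+\alpha g_k$ with $0\le\alpha<h$. Here $-x=(1-\alpha)g_k-p_k$. The $\varepsilon$-active floors are floor $k$ and, if $\alpha=0<k$, floor $k-1$.

If $\alpha\le h/2$, a wall that is $\varepsilon$-active at $x$ is not so at $x_{k+1}$, and its slack therefore increases along $g_k$. By (2), $g(x)=(1-\alpha)g_k$. In particular $g(x_k)=g_k$.

If $\alpha>h/2$, a wall that is $\varepsilon$-active at $x$ is not so at $x_k$, and therefore remains $\varepsilon$-active up to $x_{k+1}$. Hence $K(x)\subset K(x_{k+1})$.

Let $k<N$, and let $\chi(t)$ be the distance from $tg_k-p_k$ to $K(x_{k+1})$. This function is convex, satisfies $0\le\chi(t)\le t\|g_k\|$ for $t\ge0$, and has $\chi(1-h)=\|g_{k+1}\|>0$. In both cases, therefore,

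$$r(x)\ge\chi(1-\alpha)>\chi(1-h)=r(x_{k+1}).$$

Wall $k+1$ forbids $\alpha>h$. So the exact rule produces $x_0,\dots,x_N$. Since $\|g_0\|<1.03$ and $\|g_k\|\ge\frac34$, the residual is not halved.

For general data take $N=\lfloor S^{2/3}/64\rfloor$; the case $N=0$ is trivial. Use the construction with tolerance $\|g_0\|/S\le N^{-3/2}/400$, dilate it by $r_0/(\mu\|g_0\|)$, and multiply $f$ by $\mu$. Let all other coordinates range over a large cube centered at zero and start at zero. They then remain zero.

For the second assertion take

$$f=\tfrac\mu2(\|x\|^2-\|y\|^2)+\sqrt{L^2-\mu^2}\,x^{(1)}y^{(1)}$$

on $[-R,R]^{n+m}$, where $R>\varepsilon+r_0/\mu$. Start in the plane of $x^{(1)},y^{(1)}$ with $\|z_0\|=r_0/L$. On this cube $(\nu(z),z)\ge0$, so $r(z)\|z\|\ge(F(z),z)=\mu\|z\|^2$. Hence no constraint is $\varepsilon$-active at a point with $r\le r_0$.

In the chosen plane, $F$ is multiplication by a complex number $\zeta$ with $\operatorname{Re}\zeta=\mu$ and $|\zeta|=L$. Therefore $r_{k+1}^2=|1-\alpha_k\zeta|^2r_k^2\ge(1-\kappa^{-2})r_k^2$. It remains to note that $-\ln(1-\kappa^{-2})\le\frac43\kappa^{-2}$. ∎

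We next ask whether another method could make better use of the same information. Suppose a method knows $f$, $z_0$ and the constraints that are $\varepsilon$-active at $z_0$. In one *round* it names any line. It then receives the intersection of that line with $\Omega$, together with every constraint that is $\varepsilon$-active somewhere on this intersection. A step of either rule above uses one round.

**Theorem 3.** *Let $\mu,\varepsilon,r_0>0$ and $N+1\le S^{2/3}/14$. For every method, possibly randomized, that outputs a point after $N$ rounds, there is a problem with $L=\mu$, $m=1$, $n=O((N+1)^6)$ and initial residual $r_0$ on which, with probability at least $0.9$, the output is infeasible or has residual greater than $\frac34r_0$.*

**Proof.** We adapt Nemirovski's randomly rotated chain (⁸), used for local oracles in (⁷), and add one constraint that fixes the initial residual.

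Put $T=N+1$ and $\eta=1/(90T^2)$. By scaling we may assume $\mu=1$ and $r_0^2=1/(3T)$. The hypothesis then gives $\varepsilon\le\eta$. Write $x=[u,w]\in E_d\times E_1$, and take

$$f=w+\tfrac12\|x\|^2-\tfrac12y^2,\qquad z_0=0,\qquad\Omega_2=[-R,R],\qquad R\ge2.$$

Let $P$ be a fixed polyhedron lying between the balls of radii $R$ and $2R$ about the origin. Given orthonormal vectors $e_0,\dots,e_T\in E_d$, define $\Omega_1$ inside $P$ by

$$\frac{(e_0,u)-\sqrt{3T-1}\,w}{\sqrt{3T}}\le\varepsilon,\qquad(e_j,u)-w\le2j\eta\quad(1\le j\le T).\tag{6}$$

Only the first constraint is $\varepsilon$-active at the origin, and the residual there equals $r_0$.

The point $\bar x=-\frac1{4T}[\sqrt{3T-1}\,e_0+e_1+\dots+e_T,\ 1]$ has all slacks at least $\varepsilon$, and $f(\bar x,0)=-1/(8T)$. We may therefore use $v=[\bar x-x,0]$ in (3). For every feasible $z$ with $w\ge-\frac94T\eta$, this gives

$$d_\varepsilon(z)\ge f(x,0)-f(\bar x,0)\ge\frac1{8T}-\frac1{40T}=0.3\,r_0^2.\tag{7}$$

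Take $R=2$, fix $e_0$ and the random choices of the method, and choose the orthonormal system $e_1,\dots,e_T\perp e_0$ uniformly at random. Consider the run in which round $k$ is answered as though the constraints (6) with $j>k$ were absent. Regard the output as a degenerate line with number $T$.

Line $k$ depends only on $e_1,\dots,e_{k-1}$, and its $u$-components span a subspace of dimension at most two. Given these vectors, the projection of each $e_j$ with $j\ge k$ onto that subspace has expected squared length at most $2/(d-T)$. Take $d=T+\lceil5120\,T^2/\eta^2\rceil$. By Markov's inequality, with probability at least $0.9$ we have $|(e_j,u)|\le\eta/4$ for all $1\le k\le j\le T$ and all points of line $k$ with $x\in P$.

On this event, any such point that satisfies constraint $k$ has $w\ge-2k\eta-\eta/4$. Its slack in each constraint $j>k$ is then at least $3\eta/(2\sqrt2)>\varepsilon$. So all the answers were the true ones, and a feasible output satisfies (7). Its squared residual is at least $0.6\,r_0^2>\frac9{16}r_0^2$. Averaging yields a fixed system $e_1,\dots,e_T$ with the required property. ∎

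We turn to the complete algorithm of (¹), which seeks the saddle point $z^*$ itself. Fix $a>0$ and $\varepsilon_1>0$. *Stage* $j$ runs the method with tolerance $\varepsilon_j=2^{1-j}\varepsilon_1$. It ends at the first point, possibly its initial one, at which $d_{\varepsilon_j}\le a\varepsilon_j$, and the next stage starts from that point. We count the steps of all stages together, and measure accuracy by

$$\operatorname{gap}(z)=\max_{y'\in\Omega_2}f(x,y')-\min_{x'\in\Omega_1}f(x',y).$$

From any given point, the exact rule reduces the residual at least as much as the truncated rule. Nevertheless it turns out to be the slower of the two in the worst case.

**Theorem 4.** *Suppose that $\Omega$ contains a ball of radius $\rho$ and has diameter at most $D$, and that $\|F\|\le G$ on $\Omega$. For $0<\delta\le1$, the algorithm reaches a point with $\operatorname{gap}\le\delta$ within $M\delta^{-1/2}$ steps under the exact rule, and within $M\delta^{-1/3}$ steps under the truncated rule. The constant $M$ depends only on $\mu,L,G,D,\rho,a,\varepsilon_1$.*

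**Proof.** We first show that $(\nu(z),z'-z)\le GD\varepsilon/\rho$ for all $z,z'\in\Omega$. For $\varepsilon\ge\rho$ this follows from $\|\nu\|\le G$. Otherwise move $z'$ the fraction $\varepsilon/\rho$ of the way to the center of the ball. The resulting point $z''$ has all slacks at least $\varepsilon$, so $(\nu(z),z''-z)\le0$, while $\|z'-z''\|\le D\varepsilon/\rho$.

Together with (1) and (2), this gives

$$\operatorname{gap}(z)\le d_\varepsilon(z)/\mu+GD\varepsilon/\rho.$$

Thus stage $j$ ends with gap at most $M_0\varepsilon_j$, where $M_0=a/\mu+GD/\rho$.

The first stage has $O(1)$ steps by Theorem 1. Consider a later stage, with tolerance $\varepsilon$, and number its points from $z_0$. Put

$$\Gamma=2M_0\varepsilon,\qquad\bar r=4L\sqrt{2\Gamma/\mu},\qquad\ell(z)=(F(z^*),z-z^*).$$

Then $\ell\ge0$ on $\Omega$. By (1), $\ell(z_0)+\frac\mu2\|z_0-z^*\|^2\le\operatorname{gap}(z_0)\le\Gamma$.

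We claim that $(F(z^*),g_k)\le-r_k^2/2$ whenever $r_k\ge\bar r$. As the residuals decrease, we may assume this for all earlier indices. Then $\ell(z_k)\ge0$ gives $\sum_{i<k}\alpha_ir_i^2\le2\Gamma$, whence

$$\|z_k-z^*\|\le\sqrt{2\Gamma/\mu}+2\Gamma/\bar r\le\bar r/(2L).$$

Since $(F(z_k),g_k)=-r_k^2$, the claim follows. Applying $\ell\ge0$ at $z_k+\bar\alpha_kg_k$, we obtain

$$\bar\alpha_kr_k^2+\sum_{i<k}\alpha_ir_i^2\le2\Gamma\qquad\text{whenever } r_k\ge\bar r.\tag{8}$$

Fix $t\ge\bar r$. Let $I$ be the set of short steps of the stage with $r_k\ge t$, and put $\beta_k=\bar\alpha_kr_k^2$. By (4),

$$\frac{\varepsilon^2}3\sum_{k\in I}\beta_k^{-2}\le\sum_{r_k\ge t}\frac{r_k^2-r_{k+1}^2}{r_k^4}\le\frac2{t^2}.$$

Indeed, the last term of the middle sum is at most $t^{-2}$, and each other term is at most $r_{k+1}^{-2}-r_k^{-2}$. By Theorem 1, at most $4(t/(\mu\varepsilon))^{2/3}$ short steps lie outside $I$.

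Under the exact rule, (8) gives $\beta_k\le2\Gamma$, so

$$|I|\le24\Gamma^2/(\varepsilon t)^2=O(t^{-2}).$$

Taking $t=\max\{\bar r,\varepsilon^{1/4}\}$, we get $O(\varepsilon^{-1/2})$ short steps.

Under the truncated rule $\alpha_k=\bar\alpha_k$ on $I$, so (8) gives the stronger bound $\sum_I\beta_k\le2\Gamma$. By Hölder's inequality,

$$|I|^3\le\Big(\sum_I\beta_k\Big)^2\sum_I\beta_k^{-2}=O(t^{-2}).$$

Taking $t=\bar r$, we get $O(\varepsilon^{-1/3})$ short steps.

In both cases the stage has $O(1+|\ln\varepsilon|)$ long steps, because $r_0\le G$. Summing over the stages up to the first one with $M_0\varepsilon_j\le\delta$ completes the proof. ∎

Both exponents are attained on very simple problems. Call a problem *standard* if

$$f=\tfrac12\|x-p\|^2-\tfrac12y^2,\qquad\|p\|\le2,\qquad\Omega_2=[-1,1],$$

and $\Omega_1$ lies in the ball $\|x\|\le3$ and contains a ball of radius $1/10$. On standard problems the constant $M$ depends only on $a$ and $\varepsilon_1$.

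**Theorem 5.** *For any $a,\varepsilon_1>0$ there is $c>0$ such that the following hold for all sufficiently small $\delta$.*

*a) For some standard problem with $n=7$ and some starting point, the algorithm with the exact rule needs more than $c\delta^{-1/2}$ steps to reach $\operatorname{gap}\le\delta$.*

*b) For some standard problem with $n=O(\delta^{-1/3})$ and some starting point, it needs more than $c\delta^{-1/3}$ steps to do so, however the feasible step lengths are chosen.*

**Proof.** a) We make the residual drop at a point very close to each iterate. The exact rule will select that point, and the iterates will hardly move.

Choose the stage whose tolerance $\varepsilon$ lies in $[2\delta,4\delta)$. Put $N=\lfloor(2000\varepsilon)^{-1/2}\rfloor$ and $\sigma=1/(5\sqrt N)$, so that $\varepsilon\le\sigma^4/3$.

Let $V,e,b_1,b_2,u_0,u_1,u_2$ be the coordinate vectors of $E_7$. To a polynomial $q(\tau)=q_0+q_1\tau+q_2\tau^2$ assign the vector $\langle q\rangle=q_0u_0+q_1u_1+q_2u_2$. For $0\le k\le N$ put

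$$\tau_k=1+k/N,\qquad U_k=u_0+\tau_ku_1+\tau_k^2u_2,$$

so that $(U_k,\langle q\rangle)=q(\tau_k)$. Take $p=V+\sigma b_1$, $x_0=0$ and $y=0$.

For a small parameter $\omega>0$, let $g_k$ be the orthogonal projection of $p-x_k$ onto the line spanned by

$$b_1+\tau_kb_2+\omega^{k+1}\langle(\tau-\tau_k)^2\rangle.$$

Set $\nu_k=p-x_k-g_k$ and $x_{k+1}=x_k+\omega g_k$. All asymptotic notation in the construction refers to $\omega\to0$ with $N$ and $\varepsilon$ fixed, and a superscript $0$ denotes the limit. We have $x_k\to0$ and $g_k^0=\sigma(b_1+\tau_kb_2)/(1+\tau_k^2)$. Writing $Q_k=\|g_k^0\|^2=\sigma^2/(1+\tau_k^2)$, we find

$$\sigma^2/5\le Q_k\le\sigma^2/2,\qquad Q_k-Q_{k+1}\ge\frac{4\sigma^2}{25N}=4\sigma^4,$$

$$(\nu_j^0,g_k^0)=\sigma^2m_{jk}(\tau_j-\tau_k),\qquad m_{jk}=\frac{\tau_j}{(1+\tau_j^2)(1+\tau_k^2)}\in\big(0,\tfrac14\big].$$

Introduce the normals

$$A_j=V-U_j,\qquad B_j=2\nu_j-A_j,\qquad W=p+e,\qquad W'=p-4e.$$

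Define $\Omega_1$ inside $[-1,1]^7$ by

$$(A_j,x-x_j)\le\varepsilon\|A_j\|,\qquad(B_j,x-x_j)\le\varepsilon\|B_j\|\qquad(0\le j\le N),$$

$$(W,x)\le2\varepsilon\|W\|,\qquad(W',x)\le2\varepsilon\|W'\|.$$

We name each constraint by its normal. Thus $A_j$ is $\varepsilon$-active exactly when $(A_j,x-x_j)\ge0$, and likewise for $B_j$.

For small $\omega$, each of these normals has length less than $5$ and scalar product $1$ with $V$. Hence $\Omega_1$ contains the ball of radius $1/10$ about $-V/2$, and the problem is standard. All the points $x_k$ are feasible. Since $p=(4W+W')/5$, the residual at $x_0$ vanishes for every tolerance $2\varepsilon$ or larger, so the earlier stages make no steps.

By construction,

$$(A_j,g_k)=-\lambda_k\omega^{k+1}(\tau_j-\tau_k)^2,\qquad(B_j,g_k)\to2\sigma^2m_{jk}(\tau_j-\tau_k),\tag{9}$$

where $\lambda_k$ has a positive limit. Also $(B_k,g_k)=0$ exactly.

Consider a feasible point $x=x_k+\alpha g_k$ with $\alpha\ge0$. It is orthogonal to $e$, so constraint $W$ gives $(p,x)\le3\varepsilon$. It follows that $\alpha Q_k\le3\varepsilon+o(1)$ and $\alpha<1$. It also follows that neither $W'$ nor any face of the cube is $\varepsilon$-active at $x$.

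Suppose first that $\alpha<\omega$. Then $W$ and the $B_j$ with $j>k$ are not $\varepsilon$-active, while $A_k$ and $B_k$ are. By (9), every $\varepsilon$-active normal has a nonpositive product with $g_k$. Since $p-x=(1-\alpha)g_k+\frac12(A_k+B_k)$, formula (2) gives $g(x)=(1-\alpha)g_k$. In particular $g(x_k)=g_k$ for all $k\le N$, and $r^2(x)=Q_k+o(1)$.

Now let $k<N$ and $\alpha>\omega$. By (9), the constraints $A_j,B_j$ with $j<k$ are not $\varepsilon$-active, and neither is $A_{k+1}$.

Call a vector $v$, independent of $\omega$, *admissible* if it has nonpositive products with the limits of all normals that are $\varepsilon$-active at $x$. After subtracting a multiple $o(1)$ of $V$, such a vector can be used in (3). Hence

$$r^2(x)\ge2(p-x,v)-\|v\|^2-o(1),\tag{10}$$

uniformly in $\alpha$. There are two cases.

Suppose that some $A_j$ with $j\ge k+2$ is $\varepsilon$-active. Then

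$$(\alpha-\omega)\,|(A_j,g_k)|\le\omega\sum_{l=k+1}^{j-1}|(A_j,g_l)|,$$

so $\alpha-\omega=O(\omega^2)$. Consequently $x=o(1)$, and for $i\ge k+2$

$$(B_i,x-x_i)=O(\omega^2)-\omega\sum_{l=k+1}^{i-1}(B_i,g_l)<0.$$

Only $A_k$, $B_k$, $B_{k+1}$ and the $A_i$ with $i\ge k+2$ can therefore be $\varepsilon$-active. The polynomial $q=N^2(\tau-\tau_k)(\tau-\tau_{k+2})$ equals $0$ at $\tau_k$, equals $-1$ at $\tau_{k+1}$, and is nonnegative at the later $\tau_i$. So both $g_{k+1}^0$ and $g_k^0+\langle q\rangle$ are admissible.

The function $2(p,v)-\|v\|^2$ equals $Q_{k+1}$ at the first of these vectors. Its derivative toward the second is $2(\nu_{k+1}^0,g_k^0)>0$. Using a suitable fixed convex combination in (10), we see that $r^2(x)$ exceeds $Q_{k+1}$ by a positive amount independent of small $\omega$.

In the other case, only $A_k$, $W$ and the $B_j$ with $j\ge k$ can be $\varepsilon$-active. The vector

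$$v=g_k^0-\tfrac12\sigma^2\big(\langle\tau-\tau_k\rangle+e\big)$$

is admissible, because $m_{jk}\le\frac14$ and $Q_k\le\sigma^2/2$. Then (10) gives

$$r^2(x)\ge Q_k-2\alpha Q_k-\tfrac32\sigma^4-o(1)\ge Q_{k+1}+\tfrac12\sigma^4-o(1).$$

At $\alpha=\omega$ we have $r^2=Q_{k+1}+o(1)$. For small $\omega$ this is therefore the unique minimum along the ray, and the exact rule produces $x_0,\dots,x_N$.

The stage does not end at any of these points, since $d_\varepsilon\ge1/(250N)-o(1)>a\varepsilon$ once $N>a/8$. Finally, the point $\frac34\varepsilon V$ is feasible. Comparison with it shows that the gap at each $x_k$ is at least $\frac34\varepsilon-\frac9{32}\varepsilon^2-o(1)>\delta$. As $N$ has order $\delta^{-1/2}$, this proves a).

b) Choose the stage with $\delta\le a\varepsilon<2\delta$, and put

$$T=\Big\lfloor\tfrac1{14}(4a/\varepsilon)^{1/3}\Big\rfloor,\qquad\lambda=\sqrt{12a\varepsilon T}.$$

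Use the problem (6) with $d=T+1$, $R=1/\lambda\ge2$ and tolerance $\varepsilon/\lambda\le\eta$. Take $P$ symmetric under each reflection $e_j\mapsto-e_j$, and describe it by its facets.

For any step lengths, iterate $k$ satisfies $(e_j,u)=0$ for all $j>k$. Indeed, suppose this holds for some $k<T$. Then $w\ge-2(k+1)\eta$, so the constraints with $j>k+1$ have slack greater than the tolerance. For each such $j$, the reflection $e_j\mapsto-e_j$ preserves $F(z_k)$ and $K(z_k)$. It therefore preserves $g_k$, which proves the induction step.

All iterates with $k<T$ thus have $w\ge-2T\eta$ and satisfy (7).

Dilate the construction by $\lambda$. Up to an additive constant in $f$, this gives a standard problem with $p=[0,-\lambda]$ and with a ball of radius $1/3$ about $[0,\frac12]$ inside $\Omega_1$. At the start $d_\varepsilon=2a\varepsilon$. Enlarging the tolerance cannot increase the residual, so the earlier stages make no steps. By (7), both $d_\varepsilon$ and the gap are at least $1.2\,a\varepsilon>\delta$ at every iterate with $k<T$. Hence at least $T$ steps are needed. ∎

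**Remark.** We have counted steps, each of which includes a projection onto a cone, and not arithmetic operations. The examples depend on the prescribed tolerance or accuracy, so they do not describe the asymptotic rate on one fixed polyhedron. Theorem 3 concerns only the first term of (5); the factor $\kappa^2$ is shown to be sharp only for the method of (¹). The proof of Theorem 1 uses nothing about $F$ beyond strong monotonicity and the Lipschitz condition, so it also applies to variational inequalities with such operators on bounded polyhedra.
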